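# Adaptive Regret Meets the Union Bound (and finds it tight)

Claude

*Autonomous unpublished manuscript*

## Abstract

With $d$ experts, fixed share has regret at most $\sqrt{(\tau/2)\ln(ed\tau)}$ on every window of at most $\tau$ rounds. For $\tau\gtrsim\ln^3 d$, we find the best possible replacement for the factor $e\tau$, over all forecasters and for every horizon. It is of order $1/\sqrt{\ln d}$ if the game lasts $\tau$ rounds, and of order $\sqrt{\ln d}$ if it lasts $2\tau$ rounds or more. This follows from a characterization of all regret guarantees on intervals of comparable lengths: a guarantee is achievable when a local sum of Gaussian tail probabilities is below one constant, and impossible when that sum is above another.

## 1 Introduction

In prediction with expert advice, a forecaster repeatedly spreads a unit weight over $d$ experts and pays the weighted average of their losses. Over $\tau$ rounds, exponential weights have regret at most $\sqrt{(\tau/2)\ln d}$, and the leading constant is optimal as $\tau$ and then $d$ grow [1, 2]. Adaptive regret [3] asks for such a guarantee on many time intervals at once. Let $V_d(\tau,T)$ be the smallest regret that can be guaranteed simultaneously on all intervals of length at most $\tau$ in a game of $T\ge\tau$ rounds.

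Cesa-Bianchi, Gaillard, Lugosi, and Stoltz [4, Corollary 2] use fixed share [5] to prove $V_d(\tau,T)\le\sqrt{(\tau/2)\ln(ed\tau)}$. They note that the lower bound for one interval matches this up to logarithmic factors. Projected $p$-norm algorithms (see [6]) give the order $\sqrt{\tau\ln d}$, with a worse leading constant. Strongly adaptive methods [7, 8, 9] handle all lengths at once, at the cost of larger constants and a dependence on $\ln T$. Sliding windows have also been studied under memory constraints [10]. For mixable losses, the optimal adaptive guarantees are known and fixed share attains them [11]. For linear losses, the lower bounds we know of that go beyond one interval exploit a conflict between very different lengths [12, 13]. They do not say what it costs to slide a window of fixed length.

In this paper we determine that cost. For $\tau\ge c\ln^3d$ and every $T\ge\tau$, we prove
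$$
V_d(\tau,T)=\sqrt{\frac\tau2\Bigl(\ln d-\tfrac12\ln\ln d+\ln(1+\rho\ln d)+O(1)\Bigr)},
\qquad \rho=\min\Bigl\{1,\frac{T-\tau}{\tau}\Bigr\}. \tag{1}
$$
Thus the term $\ln\tau$ can be removed without harming the leading constant. For large $d$, however, no forecaster meets the classical bound $\sqrt{(\tau/2)\ln d}$ on all windows of a game of $2\tau$ rounds, although that bound can be beaten on all subintervals of a single window.

Formula (1) is one instance of a criterion that applies to any family of intervals of comparable lengths, with a separate bound for each interval. Informally, every endpoint that is free to move multiplies the effective number of experts by $\ln d$.

## 2 Preliminaries

Let $\Delta_d$ be the probability simplex. In each round $t=1,\dots,T$:

1. The forecaster picks $\hat p_t\in\Delta_d$ as a function of the past losses.
2. The environment reveals $\ell_t\in[0,1]^d$.
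3. The forecaster pays $\hat p_t^\top\ell_t$.

We work with the gains $y_{i,t}=1-2\ell_{i,t}\in[-1,1]$ and $\hat y_t=\hat p_t^\top y_t$. The regret on an interval $I$ of rounds is
$$
R_I=\sum_{t\in I}\hat p_t^\top\ell_t-\min_i\sum_{t\in I}\ell_{i,t}=\frac12\max_i\sum_{t\in I}(y_{i,t}-\hat y_t).
$$

Let $Z$ be a standard Gaussian variable, $\varphi$ its density, and $Q(x)=\mathbb P(Z\ge x)$. The standard bounds $x\le\varphi(x)/Q(x)\le x+1$ for $x\ge0$ integrate to
$$
\frac{b^2-a^2}{2}\le\ln\frac{Q(a)}{Q(b)}\le(b+1)(b-a),\qquad 0\le a\le b. \tag{2}
$$

Our forecaster is built from the functions
$$
f(u)=\frac{e^u}{\cosh(u/2)},\qquad F(u)=\int_{-\infty}^u f(v)\,dv .
$$
Given an interval $B$ of length $L$ and a level $\zeta\in[1,\sqrt L]$, put $\eta=\zeta/\sqrt L$ and $\varepsilon=4\pi Q(\zeta)$. For $0\le n\le L$, define
$$
h_n(x)=\frac1\eta\,\mathbb E\,F\bigl(\eta(x+\sqrt n\,Z)-\zeta^2\bigr),\qquad g_n(x)=h_n(x_+)+h_n(-x_+).
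$$
Each $g_n$ is convex and continuously differentiable. Its derivative vanishes on $(-\infty,0]$ and increases strictly to infinity on $[0,\infty)$. When several intervals are involved, we write $\eta_B$ and $\varepsilon_B$, and we write $g_{B,t}$ for the function $g_n$ of $B$ with $n=\max B-t+1$.

> **Algorithm 1.**
>
> **Parameters:** a collection $\mathcal B$ of intervals, with levels $\zeta_B$.
>
> **For** each round $t$, with $B$ ranging over the intervals of $\mathcal B$ that contain $t$ (if there are none, predict arbitrarily):
>
> 1. If $t=\min B$, set $v_{i,B,t}=0$ for all $i$.
> 2. [projection] Find the unique $\mu_t\in\mathbb R$ with $\sum_{i,B}g_{B,t}'(v_{i,B,t}-\mu_t)=1$, and set $x_{i,B,t}=(v_{i,B,t}-\mu_t)_+$.
> 3. Predict $\hat p_{i,t}=\sum_B g_{B,t}'(x_{i,B,t})$.
> 4. [loss update] Observe $y_t$ and set $v_{i,B,t+1}=x_{i,B,t}+y_{i,t}$.

Several ingredients are borrowed. Copies of an expert that live on an interval are specialists [14, 3]. Averaging a potential over the remaining random walk goes back to binomial weights [15]. The shift $\mu_t$ plays the role of the threshold in the Lai–Robbins bound on expected maxima [16]. Clipping at zero is akin to the projections of [6] and to regret matching$^+$ [17].

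The function $f$ is chosen to have a bounded logarithmic derivative while $e^{-u}f(u)$ is integrable. The second property produces $Q(\zeta)$ in the next lemma, where an exponential potential would produce $e^{-\zeta^2/2}$.

**Lemma 1.** *There is an absolute constant $c_0$ such that, for $1\le n\le L$, $x\ge0$, and $|y|\le1$:*

*(a) $0\le g_n(x)\le(2/\eta)\bigl(g_n'(x)+2\varepsilon\bigr)$;*

*(b) $g_{n-1}(x+y)\le g_n(x)+g_n'(x)\,y+c_0\eta^2\bigl(g_n'(x)+2\varepsilon\bigr)$;*

*(c) if $g_n'(x)\le1$, then $x\le\zeta\sqrt L+2\varepsilon/\eta$.*

*Proof.* With $s=\tanh(u/2)$, we have
$$
f'/f=1-s/2\in[\tfrac12,\tfrac32],\qquad f''/f=\tfrac34-s+\tfrac12s^2\in[\tfrac14,\tfrac94].
$$
In particular $F\le2f$. Hence, on the whole real line,
$$
0\le h_n\le\tfrac2\eta h_n',\qquad 0\le h_n''\le\tfrac32\eta h_n',\qquad 0\le h_n'''\le\tfrac94\eta^2h_n'. \tag{3}
$$
Since $f$ is convex, $h_n'(x)$ is nondecreasing in $n$ by Jensen's inequality. So for $x\ge0$,
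$$
h_n'(-x)\le h_L'(0)=\mathbb E f\bigl(\zeta(Z-\zeta)\bigr)
=\varphi(\zeta)\int_{\mathbb R}\frac{e^{-v^2/2}}{\cosh(\zeta v/2)}\,dv
\le\frac{2\pi\varphi(\zeta)}{\zeta}\le\varepsilon .
$$
As $g_n'(x)=h_n'(x)-h_n'(-x)$, this gives
$$
h_n'(x)+h_n'(-x)\le g_n'(x)+2\varepsilon . \tag{4}
$$
Part (a) follows from (3) and (4).

For (c), suppose $u=\eta x-\zeta^2>0$. Then $e^{u/2}\le f(u)=h_0'(x)\le h_n'(x)\le1+\varepsilon$, so $u\le2\varepsilon$.

For (b), write $h=h_{n-1}$ and let $x$ be any real number. By (3) and $\eta\le1$, we have $|h'''(x+v)|\le\frac94\eta^2e^{3|v|/2}h'(x)$ for all $v$. Taylor's formula then gives, with absolute constants,
$$
\begin{aligned}
h(x+y)&\le h(x)+h'(x)y+\tfrac12h''(x)+O(\eta^2h'(x)),\\
h_n(x)=\mathbb E\,h(x+Z)&=h(x)+\tfrac12h''(x)+O(\eta^2h'(x)),\\
h_n'(x)=\mathbb E\,h'(x+Z)&=h'(x)+O(\eta^2h'(x)).
\end{aligned}
$$
Therefore $h_{n-1}(x+y)\le h_n(x)+h_n'(x)y+c_0\eta^2h_n'(x)$. Add this inequality at $(x,y)$ and at $(-x,-y)$. Now use (4) and the bound $g_{n-1}(u)\le h_{n-1}(u)+h_{n-1}(-u)$, which holds for all $u$ by convexity. ∎

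## 3 A generalized adaptive regret for the simplex

Fix $K\ge1$. A *specification* is a nonempty family $\mathcal I$ of intervals in $[1,T]$, with lengths in $[\tau/K,\tau]$, together with a level $z_I\ge0$ for each $I\in\mathcal I$. It is *achievable* if some forecaster guarantees, for all loss sequences,
$$
R_I\le\tfrac12\,z_I\sqrt{|I|}\qquad\text{for all }I\in\mathcal I .
$$

Write $\lambda=\ln d$ and cut time into consecutive blocks of $\delta=\lceil\tau/\lambda\rceil$ rounds. The *hull* $\bar I$ of an interval $I$ is the union of the blocks that it meets. Let $\mathcal B=\{\bar I:I\in\mathcal I\}$ and $\bar z_B=\min\{z_I:\bar I=B\}$. We define the *load* of the specification by
$$
\mathcal L=\max_t\ \ d\!\!\sum_{B\in\mathcal B:\ t\in B}\!\!Q(\bar z_B).
$$

If the gains are independent random signs, $Q(z_I)$ is roughly the probability that a given expert gains $z_I\sqrt{|I|}$ on $I$. The load is therefore a union bound with two modifications. Intervals with the same hull are counted once, and only hulls through a common round are added up. The scale $\tau/\ln d$ is the one at which high values of a moving sum decorrelate, as in Pickands' theory of Gaussian extremes [18].

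In Sections 4 and 5 we assume
$$
d\ge c\qquad\text{and}\qquad\tau\ge c\ln^3d, \tag{5}
$$
where $c$ is large enough in terms of $K$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $K$, and within the two main proofs they do not depend on the choice of $c$.

An interval of $\mathcal I$ meets at most $\lambda+2$ blocks. Under (5), every hull thus has length in $[\tau/K,2\tau]$, and at most $2\lambda^2$ hulls contain any given round.

## 4 Upper bound

We first show that a small load suffices, and that subintervals come at no extra cost.

**Theorem 1.** *For every $K\ge1$ there is a constant $c$ such that, under (5), every specification with $\mathcal L\le1/c$ is achievable. Moreover, Algorithm 1 can be tuned so that $R_J\le\frac12z_I\sqrt{|I|}$ for every $I\in\mathcal I$ and every interval $J\subseteq I$.*

*Proof.* Run Algorithm 1 on the hulls, with levels
$$
\zeta_B=\min\{\bar z_B,2\sqrt\lambda\}-A/\sqrt\lambda ,
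$$
where $A=A(K)$ is chosen at the end. Since $Q(\bar z_B)\le1/d$, we have $\bar z_B^2\ge\frac32\lambda$ for large $d$. By (2), we also have $Q(\zeta_B)\le e^{3A}\bigl(Q(\bar z_B)+d^{-2}\bigr)$. If $c$ is large enough in terms of $A$, it follows that
$$
\sqrt\lambda\le\zeta_B\le2\sqrt\lambda,
\qquad
d\sum_{B\ni t}\varepsilon_B\le4\pi e^{3A}\Bigl(\frac1c+\frac{2\lambda^2}{d}\Bigr)\le1\quad\text{for all }t. \tag{6}
$$
The estimates below use the levels only through (6), so their constants do not depend on $A$. Note that $\eta_B=\Theta(\sqrt{\lambda/\tau})$, and that $\eta_B\le1$ by (5).

Define $P_t=\sum_i\sum_{B\ni t}g_{B,t}(x_{i,B,t})$. The derivatives $g_{B,t}'(x_{i,B,t})$ are nonnegative and sum to one. Parts (a) and (c) of Lemma 1, together with (6), give
$$
0\le P_t\le O\bigl(\sqrt{\tau/\lambda}\bigr),
\qquad
0\le x_{i,B,t}\le\zeta_B\sqrt{|B|}+O\bigl(\sqrt{\tau/\lambda}\bigr). \tag{7}
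$$

Fix $J=[r,s]\subseteq I\in\mathcal I$ and a round $t$ with $r\le t<s$. The shift $\mu_{t+1}$ minimizes the convex function $\mu\mapsto\mu+\sum_{i,B}g_{B,t+1}(v_{i,B,t+1}-\mu)$. Comparing with $\mu=0$ yields
$$
\mu_{t+1}+P_{t+1}\le\sum_i\sum_{B\ni t+1}g_{B,t+1}(v_{i,B,t+1}).
$$
On the right-hand side, we add the nonnegative terms $g_0(x_{i,B,t}+y_{i,t})$ of the hulls that end at $t$. We then apply Lemma 1(b) to all hulls containing $t$, and Lemma 1(a) at $x=0$ to those that start at $t+1$. This gives
$$
\mu_{t+1}+P_{t+1}\le P_t+\hat y_t+O(\lambda/\tau)+O\bigl(\sqrt{\tau/\lambda}\bigr)\,b_{t+1},
\qquad b_{t+1}=d\!\!\sum_{B:\,\min B=t+1}\!\!\varepsilon_B . \tag{8}
$$
Every hull that starts in $J$ contains one of the $O(1)$ multiples of $\lceil\tau/K\rceil$ in $[r,r+2\tau]$. By (6), therefore, $\sum_{t\in J}b_t=O(1)$.

Now take $B=\bar I$ and any expert $i$. The update ensures $y_{i,t}\le x_{i,B,t+1}-x_{i,B,t}+\mu_{t+1}$. Combine this with (8), sum over $t=r,\dots,s-1$, and bound the contribution of round $s$ by $2$:
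$$
\sum_{t\in J}(y_{i,t}-\hat y_t)\le x_{i,B,s}+P_r+O(\lambda)+O\bigl(\sqrt{\tau/\lambda}\bigr).
$$
By (5), $\lambda\le\sqrt{\tau/\lambda}$. Also $|B|\le|I|+2\delta$, so $\sqrt{|B|}\le\sqrt{|I|}+O(\sqrt\tau/\lambda)$. Using (7), we conclude that
$$
2R_J\le\zeta_B\sqrt{|I|}+O\bigl(\sqrt{\tau/\lambda}\bigr)
\le z_I\sqrt{|I|}-A\sqrt{\tau/(K\lambda)}+O\bigl(\sqrt{\tau/\lambda}\bigr).
$$
A large enough $A$ finishes the proof. ∎

## 5 Lower bound

Next, we show that no forecaster can carry a large load.

**Theorem 2.** *For every $K\ge1$ there is a constant $c$ such that, under (5), every achievable specification has $\mathcal L\le c$. This holds even if the losses are restricted to $\{0,1\}$.*

When all levels are equal, the two theorems reduce the minimax problem to counting. Let $N(\mathcal I)$ be the largest number of distinct hulls through one round.

**Corollary 1.** *Under (5), the minimax value of $\max_{I\in\mathcal I}R_I/\sqrt{|I|}$ is*
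$$
\sqrt{\tfrac12\bigl(\ln d-\tfrac12\ln\ln d+\ln N(\mathcal I)+O(1)\bigr)}.
$$
*The same holds with $R_I$ replaced by the maximum of $R_J$ over the subintervals $J\subseteq I$.*

*Proof.* The constant level $z$ has load $dN(\mathcal I)Q(z)$. If $z/2$ is either of the two minimax values, Theorems 1 and 2 give $dN(\mathcal I)Q(z)=\Theta(1)$. Since $1\le N(\mathcal I)\le2\lambda^2$, this forces $z=\Theta(\sqrt\lambda)$. Finally, $-\ln Q(z)=z^2/2+\ln z+O(1)$. ∎

The proof of Theorem 2 uses independent random signs. The difficulty is that the forecaster's gain on an interval selected in hindsight need not have mean zero. We select the right endpoint by a stopping rule with moving thresholds, as in the optimal stopping of independent samples [19]. We then show that the left endpoint is almost unpredictable at the time it occurs.

We need the following consequence of Feller's moderate deviation theorem [20, Theorem 1]. There is an absolute constant $c_1$ such that, if $S=\sum_ta_t\xi_t$ with independent uniform signs $\xi_t$ and $\sigma^2=\sum_ta_t^2>0$, then
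$$
\tfrac12Q(x)\le\mathbb P(S\ge x\sigma)\le2Q(x)
\quad\text{whenever }x\ge0\text{ and }\sigma\ge c_1(1+x)^3\max_t|a_t| . \tag{9}
$$
We apply (9) only with $x=O(\sqrt\lambda)$, $\sigma\ge1$, and $\max_t|a_t|=O(\tau^{-1/2})$. Its condition then follows from (5).

*Proof of Theorem 2.*

**Step 1: selecting the intervals.** Fix a round attaining the load. For each hull $B$ through that round, pick an interval $I$ with $\bar I=B$ and $z_I=\bar z_B$, and give it weight $dQ(z_I)$. The weights sum to $\mathcal L$.

The left endpoints of these intervals lie in a range of length $4\tau$, which we cut into segments of length at most $\tau/(2K)$. Classify the intervals by the segment containing their left endpoint, and by the indices modulo 25 of their first and last blocks. There are $O(1)$ classes. Keep the heaviest class, and discard its members that carry less than a fraction $1/(4\lambda^2)$ of its weight. This removes at most half of that weight.

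List the remaining intervals $I_k=[r_k,s_k]$ by nondecreasing $s_k$, with levels $z_k$ and weights $w_k$. Their total weight $W$ satisfies $\mathcal L=O(W)$, and each $w_k$ is at least $W/(4\lambda^2)$. With $t_0=\max_kr_k-1$, we have
$$
|I_k\cap[1,t_0]|\le|I_k|/2 . \tag{10}
$$
In particular, all the intervals contain $t_0+1$. If the first blocks of $I_j$ and $I_k$ differ in index by $25a$ and their last blocks by $25b$, then $|I_j\triangle I_k|\ge24(|a|+|b|)\delta$. So for every $k$,
$$
\sum_{j\ne k}\exp\Bigl(-\frac{\lambda|I_j\triangle I_k|}{8\tau}\Bigr)
\le\sum_{(a,b)\in\mathbb Z^2\setminus\{0\}}e^{-3(|a|+|b|)}<\frac14 . \tag{11}
$$

**Step 2: the thresholds.** Let $S_k=w_1+\dots+w_k$ and $S_0=0$. The segments $[S_k,S_k+w_k/4]$ have total length $W/4$, so some $D\in[W/2,W]$ lies in none of them. It suffices to prove $D=O(1)$, and we may assume $D\ge40$.

Define $n$ by $S_{n-1}<D<S_n$, and put $W_k=D-S_{k-1}$ for $k\le n$. Then $W_1=D$ and $W_n\le w_n$. For $k<n$, the choice of $D$ gives $w_k\le4W_{k+1}$, and hence $W_k\le5W_{k+1}$. Define thresholds $\theta_k$ by
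$$
dQ(\theta_k)=\frac{4w_k}{W_{k+1}}\quad(k<n),\qquad dQ(\theta_n)=4 .
$$
These values lie in $[\lambda^{-2},16]$. For large $d$, the thresholds are therefore positive and satisfy $\frac74\lambda\le\theta_k^2\le3\lambda$.

For every $k\le n$ we have $Q(z_k)/Q(\theta_k)\ge W_k/20$. If $W_k\ge20$, the upper bound in (2) gives $2\sqrt\lambda\,(\theta_k-z_k)\ge\ln(W_k/20)$. If $z_k>\theta_k$, the lower bound in (2) gives $\sqrt\lambda\,(z_k-\theta_k)\le\ln(20/W_k)$. In all cases,
$$
\sqrt{\lambda|I_k|/\tau}\;(\theta_k-z_k)\ge\frac1{2\sqrt K}\ln_+\frac{W_k}{20}-\ln_+\frac{20}{W_k}. \tag{12}
$$

**Step 3: the gain of the best expert.** Let all the $y_{i,t}$ be independent uniform signs. Set
$$
X_{i,k}=|I_k|^{-1/2}\sum_{t\in I_k}y_{i,t},\qquad M_k=\max_iX_{i,k}.
$$
Let $\kappa$ be the first $k<n$ with $M_k\ge\theta_k$, and let $\kappa=n$ if there is none.

For $j\ne k$, the arithmetic–geometric mean inequality gives
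$$
\mathbb E\,X_{i,j}X_{i,k}
=\sqrt{\Bigl(1-\frac{|I_j\setminus I_k|}{|I_j|}\Bigr)\Bigl(1-\frac{|I_k\setminus I_j|}{|I_k|}\Bigr)}
\le1-2u,\qquad u=\frac{|I_j\triangle I_k|}{4\tau}.
$$
Thus $X_{i,j}+X_{i,k}$ has variance between $2$ and $4(1-u)$. Put $\theta=(\theta_j+\theta_k)/2$. Apply (9) to this sum, then (2), and then the convexity of $Q$ on $[0,\infty)$:
$$
\mathbb P(X_{i,j}\ge\theta_j,\ X_{i,k}\ge\theta_k)
\le2Q\Bigl(\frac{\theta}{\sqrt{1-u}}\Bigr)
\le2Q(\theta)e^{-u\theta^2/2}
\le\bigl(Q(\theta_j)+Q(\theta_k)\bigr)e^{-u\lambda/2}.
$$
By Bonferroni's inequality, (9), and (11), a given expert reaches one of the first $k$ thresholds with probability at least $\frac14\sum_{j\le k}Q(\theta_j)$. The experts are independent, so for $k<n$,
$$
\mathbb P(\kappa>k)\le\exp\Bigl(-\sum_{j\le k}\frac{w_j}{W_{j+1}}\Bigr)\le\prod_{j\le k}\frac{W_{j+1}}{W_j}=\frac{W_{k+1}}{D}.
$$
Consequently $\mathbb P(W_\kappa\le x)\le x/D$ for all $x>0$, which implies
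$$
\mathbb E\ln_+\frac{W_\kappa}{20}\ge\frac12\ln\frac D{40},
\qquad
\mathbb E\ln_+\frac{20}{W_\kappa}\le\frac{20}{D}\le1 . \tag{13}
$$

The last threshold may be missed, so we bound the shortfall. For $0\le x\le\theta_n$, inequality (2) gives $dQ(x)\ge4e^{(\theta_n^2-x^2)/2}\ge2\theta_n(\theta_n-x)$. By (9), then, $\mathbb P(M_n<x)\le e^{-\theta_n(\theta_n-x)}$. For $x<0$, symmetry gives $\mathbb P(M_n<x)\le2^{1-d}\,\mathbb P(X_{1,n}<x)$. Integrating over $x$,
$$
\mathbb E(\theta_n-M_n)_+\le1/\theta_n+2^{1-d}\le2/\sqrt\lambda .
$$
Since $M_\kappa\ge\theta_\kappa-(\theta_n-M_n)_+$, it follows from (12) and (13) that
$$
\mathbb E\Bigl[\sqrt{|I_\kappa|}\,(M_\kappa-z_\kappa)\Bigr]
\ge\sqrt{\frac\tau\lambda}\Bigl(\frac{\ln(D/40)}{4\sqrt K}-3\Bigr). \tag{14}
$$

**Step 4: the gain of the forecaster.** Take a forecaster that achieves the specification. Let $H_t$ be its total gain from round $\min_kr_k$ to round $t$, an empty sum being zero. This is a martingale with increments in $[-1,1]$. The regret guarantee on $I_\kappa$ reads
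$$
\sqrt{|I_\kappa|}\,(M_\kappa-z_\kappa)\le H_{s_\kappa}-H_{r_\kappa-1}. \tag{15}
$$
Because the $s_k$ are nondecreasing, $s_\kappa$ is a bounded stopping time. Hence $\mathbb EH_{s_\kappa}=0$.

For the other endpoint, let $\mathcal G$ be the $\sigma$-field of the first $t_0$ rounds, and let $\Pi_k=\mathbb P(\kappa>k\mid\mathcal G)$. Then $\Pi_0=1$ and $\Pi_n=0$. For $0<k<n$, we have $\Pi_k=\prod_i(1-\pi_i)$, where the variables
$$
\pi_i=\mathbb P(X_{i,j}\ge\theta_j\text{ for some }j\le k\mid\mathcal G)
$$
are independent.

Let $X'_{i,j}$ be obtained from $X_{i,j}$ by resampling the signs after round $t_0$. By (10), the sum $X_{i,j}+X'_{i,j}$ has variance at most $3$. Hoeffding's inequality gives
$$
\mathbb E\bigl[\mathbb P(X_{i,j}\ge\theta_j\mid\mathcal G)^2\bigr]
\le\mathbb P(X_{i,j}+X'_{i,j}\ge2\theta_j)\le e^{-2\theta_j^2/3}\le d^{-7/6}.
$$
Thus $\mathbb E\pi_i^2\le n^2d^{-7/6}$. By the Efron–Stein inequality, $\operatorname{Var}\Pi_k\le\sum_i\operatorname{Var}\pi_i\le n^2d^{-1/6}$.

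Each $H_{r_k-1}$ is $\mathcal G$-measurable and centered, with variance at most $\tau$. By the Cauchy–Schwarz inequality,
$$
\bigl|\mathbb EH_{r_\kappa-1}\bigr|
=\Bigl|\sum_{k=1}^n\operatorname{Cov}\bigl(H_{r_k-1},\,\Pi_{k-1}-\Pi_k\bigr)\Bigr|
\le2n^2d^{-1/12}\sqrt\tau\le\sqrt{\tau/\lambda},
$$
where the last step holds for large $d$ because $n\le2\lambda^2$.

Taking expectations in (15) and comparing with (14), we get $\ln(D/40)\le16\sqrt K$. Hence $\mathcal L=O(D)=O(1)$. ∎

## 6 Applications

We now count hulls for several familiar notions of regret. All constants in this section are absolute.

**Adaptive regret.** The $\tau$-adaptive regret of [4] is the maximum of $R_J$ over the intervals $J\subseteq[1,T]$ with $|J|\le\tau$. Its minimax value is $V_d(\tau,T)$.

**Corollary 2.** *There is a constant $c$ such that (1) holds uniformly over $d\ge2$ and $T\ge\tau\ge c\ln^3d$. In particular,*
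$$
\frac{2V_d(\tau,T)^2}{\tau}=
\begin{cases}
\ln d-\frac12\ln\ln d+O(1)&\text{if }T\le\tau+\tau/\ln d,\\[2pt]
\ln d+\frac12\ln\ln d+O(1)&\text{if }T\ge2\tau .
\end{cases}
$$

*Proof.* Let $\mathcal I$ consist of the intervals of length exactly $\tau$, so that $K=1$. Every shorter interval is contained in one of them.

At most two hulls start in any block. The hulls through a given round start in at most $\min\{\lambda+2,\ 1+(T-\tau)/\delta\}$ blocks. Conversely, all windows that start in the first $\min\{\tau,T-\tau+1\}$ rounds contain round $\tau$. Hence $N(\mathcal I)=\Theta(1+\rho\lambda)$, and Corollary 1 proves the claim for $d$ above some constant $d_0$.

For $d\le d_0$, duplicating experts gives $0\le V_d(\tau,T)\le V_{d_0}(\tau,T)=O(\sqrt\tau)$ once $c$ is large enough. This is all that (1) asserts for bounded $d$. ∎

The proof of Theorem 1 does not use the finiteness of $T$. A single forecaster therefore achieves the bound in the second line forever. It stores $O(d\ln d)$ scores and solves one scalar equation per round.

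**Strongly adaptive regret.** Here each interval is measured against its own length [7]. Even within one dyadic range of lengths, this costs more than a sliding window.

**Corollary 3.** *Under (5), for every $T\ge\tau$, the minimax value of $\max_{\tau/2\le|I|\le\tau}R_I/\sqrt{|I|}$ is*
$$
\sqrt{\tfrac12\bigl(\ln d+\tfrac32\ln\ln d+O(1)\bigr)} .
$$

*Proof.* The intervals $[r,s]$ with $r\le\tau/4$ and $3\tau/4\le s\le\tau$ share a round and have $\Theta(\lambda^2)$ distinct hulls. So $N(\mathcal I)=\Theta(\lambda^2)$, and Corollary 1 applies with $K=2$. ∎

**Shifting and discounted regret.** The generalized regret of [4] against $u_1,\dots,u_T\in\mathbb R_+^d$ is $\sum_t(\|u_t\|_1\hat p_t-u_t)^\top\ell_t$. Consider all sequences with
$$
\sum_{t=1}^T\sum_{i=1}^d(u_{i,t}-u_{i,t-1})_+\le m_0,\qquad u_0=0 .
$$
For this class, [4, Corollary 1] with $U_0=m_0T$ gives the bound $m_0\sqrt{(T/2)\ln(edT)}$.

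The minimax value is exactly $m_0V_d(T,T)$, by a decomposition into intervals as in [8]. Indeed, write $u_{i,t}=\int_0^\infty\mathbf 1\{u_{i,t}>a\}\,da$ and split each level set into maximal intervals. This expresses the generalized regret as a mixture of interval regrets with total mass at most $m_0$. Conversely, the class contains $m_0$ times the indicator of any expert on any interval.

For $T\ge c\ln^3d$, Corollary 2 thus shows that the optimal replacement for $eT$ is $\Theta(1/\sqrt{\ln d})$. With $m_0=1$, the upper bound covers all monotone discount sequences in $[0,1]$ simultaneously.

## 7 Refinements and limitations

The dependence on $K$ in Theorem 1 cannot be removed. For fixed $d$, a large constant level on all subintervals of $[1,\tau]$ has arbitrarily small load, uniformly in $\tau$. Yet no forecaster has regret $O(\sqrt{|I|})$ on all intervals, even with two experts [12]. Families with widely different lengths therefore obey further constraints.

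We have not optimized the constants, and the separations above take effect only for large $d$. We do not determine the bounded term in (1). Doing so would require closing the constant gap between the loads in Theorems 1 and 2.
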